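# On the Residual Error and Generalization of Random and Rolling Sub-model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Sub-model training lets small devices train a wide network, but it leaves a residual error that further training does not remove. Existing convergence bounds give random and rolling masks the same residual, although experiments favor rolling. We determine the worst-case residual, up to a logarithmic factor, for every symmetric masking scheme on networks with a fixed random hidden layer. It is governed by one equation in the eigenvalues of the kernel and of the mask overlap matrix. For kernel eigenvalues $a^{-b}$ and clients of width $s$, the residual is of order $s^{-1}$ for random masks, $s^{-\min(b,2)}$ for rolling masks and $s^{-b}$ for disjoint blocks. These are respectively the worst, an intermediate and the best symmetric scheme. We also determine the test error, and hence the client width needed to match full-model training. For Gaussian features, the same equation gives the stability that masking creates, and masking alone can reach the minimax rate up to logarithms.

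## 1 Introduction

We study the federated problem

$$\min_{w\in\mathcal W}F(h_w),\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad h_w=\frac1{\sqrt d}\sum_{j=1}^dw_j\varphi_j. \tag{1}$$

Here $h_w$ is a network with $d$ hidden neurons $\varphi_j$, $F_i$ is the risk of client $i$, and $\mathcal W$ is the ball of radius $W\ge2$ centered at zero. Client $i$ can hold only $s_i$ neurons. In *sub-model training* [8, 12, 2], the server sends each client a subset of the neurons, the client takes local steps, and the server averages the results. The subset is usually *random*, or a contiguous window that *rolls* through the layer.

Deng, Qiao and Mahdavi [11] analyzed both choices. Their convex guarantees contain a residual term proportional to the average of $d-s_i$, which is the same for both schemes. Their experiments, like those of [2], nevertheless favor rolling. They also argue that masking improves generalization through stability. With $n$ examples per client, however, their stability bounds have order $(Nn)^{-1/2}$ for both schemes, and require training to stop after a prescribed total step length. This leaves the following question: *how do the residual error and the test error depend on which neurons are trained together?*

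We answer it for a random hidden layer and a trained output layer. Let $\sigma_a$ be the eigenvalues of the kernel, and $\omega_k$ those of the matrix recording how often two neurons share a sub-model. The answer is the solution $\lambda$ of

$$\sum_{k,a}\frac{\omega_k\sigma_a}{\omega_k\sigma_a+\lambda}=d. \tag{2}$$

For $\sigma_a\asymp a^{-b}$ and equal widths $s$, this gives the following orders, up to powers of $\log d$.

| Masks | Worst-case residual | Width necessary and sufficient for the minimax test error |
|---|---|---|
| Random | $s^{-1}$ | $(Nn)^{b/(b+1)}$ |
| Rolling | $s^{-\min(b,2)}$ | $(Nn)^{\max(1,b/2)/(b+1)}$ |
| Disjoint blocks | $s^{-b}$ | $(Nn)^{1/(b+1)}$ |

**Contribution.** We prove the following.

- Equation (2) bounds the residual from above and below for every symmetric scheme, with heterogeneous losses and capacities (Section 2).
- Random masks are the worst symmetric scheme, and rolling improves on them polynomially. For the sub-models themselves, a separation holds for every compact feature family, even if random masking may also train the hidden layer (Section 3).
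- The worst-case test error is the residual plus the minimax rate. For Gaussian features, the fully trained model has stability of order $1/(\lambda Nn)$, up to logarithms (Section 4).

Proofs and further related work are in the appendix.

## 2 Sub-model Training via Symmetric Masking

Let $\rho$ be a distribution on inputs and $H=L^2(\rho)$. The neurons $\varphi_j$ are i.i.d. copies of a random $\varphi\in H$. The operator $\Sigma=\mathbb E[\varphi\otimes\varphi]$ has positive eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, with orthonormal eigenfunctions $e_a$. Write

$$\mathcal B=\Big\{\sum_ay_ae_a:\sum_a y_a^2/\sigma_a\le1\Big\},\qquad \mathrm{df}(\lambda)=\sum_a\frac{\sigma_a}{\sigma_a+\lambda},\qquad \ell=\log(2d).$$

Thus $\mathcal B$ is the unit ball of the kernel's Hilbert space.

Client $i$ draws masks $m\in\{0,1\}^d$ from a distribution $\mathcal M_i$ with $\mathbb Em=p_i\mathbf 1$, where $p_i=s_i/d$. It runs the sub-model $h_{z\odot w}$ with $z=m/p_i$. This rescaling is the usual one [12], and is used in the experiments of [11]. The masked objective is

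$$F_{\mathrm m}(w)=\frac1N\sum_i\mathbb E_{m\sim\mathcal M_i}F_i(h_{z\odot w}).$$

Let $w^\circ$ minimize $F_{\mathrm m}$ over $\mathcal W$.

**Algorithm 1 (Masked FedAvg [11]).** Start from $w=0$ and run $T$ epochs of $R$ rounds. In each round:

1. Client $i$ receives a mask and the corresponding coordinates of $w$.
2. It takes $K$ stochastic gradient steps of size $\eta$ on $F_i(h_{z\odot w})$.
3. The server fills in the untouched coordinates, averages the models, and projects onto $\mathcal W$.

The masks of an epoch are drawn at its start, independently of the past, each with marginal law $\mathcal M_i$. This covers independent masks and shuffled rolling windows. We output the average $\bar w$ of the models at the starts of the epochs.

**Assumption 1 (Smoothness and strong convexity).** Each $F_i$ is $L$-smooth and $\mu$-strongly convex on $H$. The minimizer $h^*$ of $F$ lies in $\mathcal B$. We put $\kappa=L/\mu$.

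**Assumption 2 (Features).** One of the following holds.

- *Spherical:* $\varphi(x)=\varsigma(\langle\theta,x\rangle)$, where $|\varsigma|\le1$ on $[-1,1]$, and both $\theta$ and $x$ are uniform on the sphere $\mathbb S^D$.
- *Gaussian:* $\rho$ is arbitrary, and $\varphi$ is centered Gaussian with $\operatorname{tr}\Sigma\le1$.

**Assumption 3 (Symmetric masks).** Some transitive group of permutations of the neurons preserves every $\mathcal M_i$. Moreover $v_i:=\operatorname{Var}(\|m\|_1/s_i)\le1$. We put $v=N^{-1}\sum_iv_i$.

The spherical case includes ReLU neurons. The Gaussian case includes a random linear layer on top of a fixed backbone. Masks of fixed size have $v=0$, and Bernoulli masks have $v_i\le1/s_i$.

**Proposition 1.** Let Assumption 1 hold and let $W<\infty$. Suppose the stochastic gradients are unbiased and have norm at most $G$ on $2\mathcal W$. With $\eta=W/(KRG\sqrt T)$,

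$$\tfrac\mu2\,\mathbb E\|h_{\bar w}-h_{w^\circ}\|^2\le\mathbb EF_{\mathrm m}(\bar w)-F_{\mathrm m}(w^\circ)\le3WG/\sqrt T.$$

The second inequality needs only convexity, so it also holds for empirical risks.

Training therefore converges to the full network $h_{w^\circ}$. We call $F(h_{w^\circ})-F(h^*)$ the *residual error*.

**Definition 1.** Put $\Omega_i=d^{-1}\mathbb E_{\mathcal M_i}[zz^\top]$. The *overlap matrix* is $\Omega=N^{-1}\sum_i\Omega_i$, with eigenvalues $\omega_1,\dots,\omega_d$. Define

$$\mathcal N(\lambda)=\frac1d\sum_{k,a}\frac{\omega_k\sigma_a}{\omega_k\sigma_a+\lambda}.$$

Equation (2) says that $\mathcal N(\lambda)=1$.

**Theorem 1 (Spectral law).** Let Assumptions 1–3 hold.

(a) Let $\nu\in(0,1)$ and $\mathcal N(\lambda)\le1/(400\log(8d/\nu))$. With probability at least $1-\nu$ over the neurons, for all $h^*\in\mathcal B$ simultaneously,

$$F(h_{w^\circ})-F(h^*)\le F_{\mathrm m}(w^\circ)-F(h^*)\le L(4\lambda+v).$$

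(b) Let $\mathcal N(\sigma_a)\ge2200(\kappa+W^2)$ and $h^*=\sqrt{\sigma_a}\,e_a$. With probability at least $3/4$,

$$F(h_{w^\circ})-F(h^*)\ge\mu\sigma_a/8.$$

Each sub-model has to fit the target using shared weights. The proof treats this as one regression problem on pairs (mask, input), whose kernel has eigenvalues $\omega_k\sigma_a$. The $d$ weights can control about $d$ directions of that kernel, and (2) locates the cutoff.

**■ Comparison to existing works.** The residual bounds of [11] and [10] depend on the masks only through their marginals. Pal et al. [18] express the penalty of a general mask distribution through a Hadamard product with the mask covariance. Theorem 1 determines the size of the error that this penalty causes. Without masks, $\Omega=\mathbf 1\mathbf 1^\top/d$ and (2) becomes $\mathrm{df}(\lambda)=d$. This is the known effective ridge of random features [13, 4].

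## 3 Random versus Rolling Masking

### 3.1 Residual Error under a Spectral Condition

*Random* masks are either Bernoulli or uniform among subsets of size $s$. *Rolling masks with stride $t$* are cyclic windows of $s$ consecutive neurons, with starting point uniform among the multiples of $t$. Here $t$ divides both $s$ and $d$, and we put $q=s/t$. Stride one is the rolling scheme of [2, 11]. Stride $s$ gives *disjoint blocks*.

With unequal capacities, Assumption 3 holds for random masks and for rolling with a common stride. It also holds for disjoint blocks when $d$ and all $s_i$ are powers of two, since bitwise addition of indices preserves the blocks.

**Theorem 2.** Let Assumption 3 hold and let all $s_i\le d/2$.

(a) Let $s$ be the harmonic mean of the $s_i$. Every scheme satisfies

$$\frac{\mathrm{df}(\lambda)}{2s}\le\mathcal N(\lambda)\le\mathrm{df}(s\lambda).$$

Random masks satisfy $\mathcal N(\lambda)\ge\mathrm{df}(s\lambda)/4$.

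(b) For rolling masks with equal capacities $s$,

$$\frac1{8\pi^2s}\sum_{l=1}^q\mathrm{df}(l^2\lambda)\le\mathcal N(\lambda)\le\frac3s\sum_{l=1}^q\mathrm{df}(l^2\lambda).$$

(c) Suppose $\sigma_a\asymp a^{-b}$ with $b>1$, and the $s_i$ take at most $k_0$ values. Define

$$\lambda^*=\frac1N\sum_i\frac1{s_i}\quad\text{(random)},\qquad \lambda^*=\frac1N\sum_i\Big(\frac1{s_i}\sum_{l\le q_i}l^{-2/b}\Big)^b\quad\text{(rolling)}.$$

Then $\mathcal N(\lambda)\le C(\lambda^*/\lambda)^{1/b}$ for all $\lambda>0$, and $\mathcal N(\lambda)\ge c(\lambda^*/\lambda)^{1/b}$ for $\lambda\le\lambda^*/k_0$. The constants depend only on $b$, $k_0$ and the constants in the spectral condition.

By (a), random masks maximize $\mathcal N$ up to a constant factor. For equal capacities, disjoint blocks minimize it up to a constant factor, by (b) with $q=1$.

**Corollary 1.** Under Assumptions 1–3 and the conditions of Theorem 2(c), the following hold for $W<\infty$.

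- With probability at least $0.99$, the residual is at most $CL\lambda^*\ell^b$ for every target.
- For some target, it is at least $c\mu\lambda^*$ with probability at least $3/4$.

Here $c$ may also depend on $\kappa$ and $W$.

For stride one and equal capacities, $\lambda^*$ has order $s^{-b}$ if $b<2$, order $s^{-2}\log^2s$ if $b=2$, and order $s^{-2}$ if $b>2$. ReLU neurons on $\mathbb S^D$ have $b=1+3/D$ [3, Appendix D]. On $\mathbb S^3$, for example, rolling squares the residual of random masking, up to logarithms.

### 3.2 Residual Error for Arbitrary Features

Along a rolling window, each neuron can cancel part of the error made by its predecessors. A random subset breaks these cancellations. This mechanism does not need Assumption 2.

**Theorem 3.** Let Assumption 1 hold, let $\mathcal W=\mathbb R^d$, and let all capacities equal $s$, with $2\le s\le d/2$. Put $\mathcal E=\min_wF_{\mathrm m}(w)-F(h^*)$.

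(a) Use rolling masks with stride one. If $\varphi$ takes values in a compact subset of $H$, then $\mathbb E\mathcal E=o(L/s)$ as $s\to\infty$, uniformly in $d$ and $h^*\in\mathcal B$. If instead Assumption 2 holds, then

$$\mathbb E\mathcal E\le27L\lambda\quad\text{whenever}\quad\sum_a\frac{\sigma_a}{\sqrt{\lambda(\sigma_a+\lambda)}}\le\frac s{12}.$$

(b) Use random masks. For *every* choice of neurons satisfying $|\langle\varphi_j,h^*\rangle|\le\vartheta\|\varphi_j\|\|h^*\|$,

$$\mathcal E\ge\frac{\mu(1-\vartheta^2)\|h^*\|^2}{4s}.$$

The quantity $\mathcal E$ is the average excess risk of the sub-models that clients actually run. Suppose no admissible neuron is arbitrarily close to parallel to the target. Then, for large $s$, rolling with an untrained hidden layer beats random masking with an optimally trained one.

## 4 Generalization and Stability of Masked Training

We now use the squared loss. Client $i$ holds $n$ independent examples $(x,Y)$ from a distribution $\mathcal D_i$. Let $\hat w$ be any minimizer over $\mathcal W$ of the empirical masked objective. By Proposition 1, this is the objective that Algorithm 1 minimizes.

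**Assumption 4 (Data).** Every $\mathcal D_i$ has input marginal $\rho$, and $N^{-1}\sum_i\mathbb E_{\mathcal D_i}[(Y-h^*(x))^2\mid x]\le1$. Gaussian features are separable processes with $\mathbb E\sup_x|\varphi(x)|\le1$.

The label distributions may differ between clients.

**Theorem 4 (Test error).** Let Assumptions 1–4 and the conditions of Theorem 2(c) hold, with $W<\infty$ and $Nn\ge C\ell^{2(b+1)}$. Put $\varepsilon=(Nn)^{-b/(b+1)}$. With probability at least $0.9$,

$$\|h_{\hat w}-h^*\|^2\le C(\lambda^*\ell^b+\varepsilon).$$

For some admissible distributions, $\|h_{\hat w}-h^*\|^2\ge c(\lambda^*+\varepsilon)$ with probability at least $1/2$. The constants depend on $W$ and on the quantities listed in Theorem 2(c).

The rate $\varepsilon$ is minimax for unrestricted learners [9]. Solving $\lambda^*\approx\varepsilon$ gives the last column of the table.

In Theorem 4 the bounded domain controls overfitting. The next result shows that the masks can do so by themselves.

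**Theorem 5 (Stability).** Let Assumptions 1–4 hold with Gaussian features, and let $2\le W\le\infty$. Suppose $\mathcal N(\lambda)\ge C\ell^2$ and $\lambda Nn\ge C\ell^2$. Let $\lambda_+$ satisfy the condition of Theorem 1(a) with $\nu=0.01$. With probability at least $0.9$, the following hold.

(a) The empirical masked objective is $(7\lambda/8)$-strongly convex in $w$.

(b) If any one example is replaced, every new minimizer $\hat w'$ satisfies

$$\|\hat w-\hat w'\|\le\frac{3G'}{\lambda Nn}.$$

Here $G'$ bounds the mask-averaged gradients of the two exchanged examples at $\hat w'$.

(c) $\|h_{\hat w}-h^*\|^2\le C\big(\lambda_++v+\mathrm{df}(\lambda)/(Nn)\big)$.

The constants are absolute. Conversely, for every $\lambda>0$, the probability that $F_{\mathrm m}$ is $2\lambda$-strongly convex is at most $2\mathcal N(\lambda)$.

**Remark 1.** Without masks, the empirical objective has no strong convexity once $d>Nn$. Theorem 5 thus confirms, in this model, the stabilizing effect proposed in [11], and does so without early stopping. The curvature gained and the residual paid are set by the same equation. For power-law spectra, (c) attains $\varepsilon$ up to logarithms when $\lambda^*\approx\varepsilon$, with no norm constraint and no weight decay.

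## 5 Conclusions & Directions for Future Work

The overlap spectrum determines the residual and the test error of symmetric sub-model training, and for Gaussian features its curvature as well. It separates random from rolling masks at convergence, and shows that a larger stride helps when the kernel spectrum decays quickly.

Several limits remain. Our bounds are worst-case over $\mathcal B$ and match only up to logarithms. Static nested masks are not symmetric. Apart from Theorem 3(b), the hidden layer is fixed. The results therefore suggest a mechanism for the ResNet experiments of [11], but do not prove that it operates there. Extending (2) to trained deep networks is open.

# Appendix

**Organization.** Appendix A discusses related work. Appendix B proves Proposition 1 and Theorem 1. Appendix C proves the results of Section 3, and Appendix D those of Section 4.

## A Additional Related Works

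**Masked training.** Shulgin and Richtárik [21] exhibit an irreducible bias for permutation masks on quadratics. Randomly masked wide networks are studied in [15, 16]. The equivalence of independent dropout and ridge regression is classical [24], and it accounts for the random-mask row of our table. Independently trained ensembles [14, 19] are closely related to the disjoint-block row. To our knowledge, the law for general overlaps and the rates for rolling masks are new.

**Techniques.** Theorem 1(a) applies the leverage argument of [4, 20] on the product of masks and inputs. The recursion in Theorem 3(a) adapts noise shaping from Sigma-Delta quantization [7, 5]. Proposition 1 follows the incremental gradient analysis of [17]. Theorem 5(b) uses the usual passage from strong convexity to stability [6].

## B Proof of the Spectral Law

We use two matrix inequalities.

**Chernoff** [22, Theorem 5.1.1]. Take independent positive semidefinite $d\times d$ matrices of norm at most $u$, whose means sum to at least $aI$. Their sum is at least $aI/2$, except with probability $de^{-a/(8u)}$.

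**Bernstein** [22, Theorem 7.7.1]. Take independent centered symmetric matrices $X_j\preceq uI$ with $\sum_j\mathbb EX_j^2\preceq V$. For $t\ge\sqrt{\|V\|}+u/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_jX_j\Big)>t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+ut/3}\Big).$$

This extends to our Hilbert space by taking increasing finite-dimensional compressions.

### B.1 Technical Lemmas

Draw $z$ by choosing a uniform client and then one of its masks. Define

$$J(w)=\mathbb E_z\|h_{z\odot w}-h^*\|^2.$$

**Lemma 1.** We have $F(h_w)\le F_{\mathrm m}(w)$ and

$$\tfrac\mu2J(w)\le F_{\mathrm m}(w)-F(h^*)\le\tfrac L2J(w).$$

*Proof.* The first claim is Jensen's inequality. For the second, expand each $F_i$ around $h^*$. Since $\mathbb Ez=\mathbf 1$ for every client, the linear terms average to $\langle\nabla F(h^*),h_w-h^*\rangle=0$. ∎

Put $\xi_a=\langle\varphi,e_a\rangle/\sqrt{\sigma_a}$, and write $\xi_{ja}$ for the same quantity for $\varphi_j$. The $\xi_a$ are orthonormal in mean square. Let $\mathcal G$ be their closed linear span.

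**Lemma 2.** Let Assumption 2 hold. Let $\gamma_a\ge0$ depend only on $\sigma_a$, with $r=\sum_a\gamma_a<\infty$, and put $X=\sum_a\gamma_a\xi_a^2$. For $g\in\mathcal G$,

$$\mathbb E[Xg^2]\le3r\,\mathbb Eg^2,\qquad\mathbb E[(X-r)^2g^2]\le10\sum_a\gamma_a^2\;\mathbb Eg^2.$$

*Proof.* For spherical features, $\Sigma$ commutes with rotations, and $X$ is the quadratic form at $\varphi$ of a function of $\Sigma$. So $X$ does not depend on $\theta$, and equals its mean $r$.

For Gaussian features, the $\xi_a$ are independent standard normals. Expanding $g$, the cross terms vanish by symmetry. It remains to note that

$$\mathbb E[X\xi_a^2]=r+2\gamma_a,\qquad\mathbb E[(X-r)^2\xi_a^2]=10\gamma_a^2+2\sum_{a'\ne a}\gamma_{a'}^2.\qquad∎$$

**The product space.** Let $Z:\mathbb R^d\to L^2(z)$ send the $j$th basis vector to $z_j/\sqrt d$, so that $Z^*Z=\Omega$. In $L^2(z)\otimes H$, define

$$\psi_j=\frac{z_j}{\sqrt d}\otimes\varphi_j,\qquad\Psi w=\sum_jw_j\psi_j,\qquad\Lambda=\mathbb E\Psi\Psi^*=ZZ^*\otimes\Sigma.$$

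Then $J(w)=\|\Psi w-1\otimes h^*\|^2$.

Fix $\lambda>0$, and put $\chi_j=(\Lambda+\lambda)^{-1/2}\psi_j$ and $C_j=\mathbb E[\chi_j\otimes\chi_j]$. The $\chi_j$ are independent, and

$$\sum_jC_j=\Lambda(\Lambda+\lambda)^{-1}\preceq I.$$

The matrix $\Omega^{(a)}=\sigma_a\Omega(\sigma_a\Omega+\lambda)^{-1}$ commutes with a transitive permutation group. Its diagonal is therefore a constant $\gamma_a\in[0,1]$. Consequently

$$\|\chi_j\|^2=\sum_a\gamma_a\xi_{ja}^2,\qquad\sum_a\gamma_a=\mathcal N(\lambda). \tag{3}$$

Transitivity also gives $\Omega_i\mathbf 1=(1+v_i)\mathbf 1$. As $\Omega_i$ has nonnegative entries, $\|\Omega_i\|=1+v_i\le2$.

### B.2 Proof of Theorem 1(a)

Put $r=1/(400\log(8d/\nu))$ and $\tilde\chi_j=\chi_j\mathbb 1\{\|\chi_j\|^2\le6r\}$. For every fixed $\zeta$, Lemma 2 and (3) give

$$\mathbb E\big[\langle\chi_j,\zeta\rangle^2\mathbb 1\{\|\chi_j\|^2>6r\}\big]\le\frac{\mathbb E[\|\chi_j\|^2\langle\chi_j,\zeta\rangle^2]}{6r}\le\tfrac12\mathbb E\langle\chi_j,\zeta\rangle^2.$$

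Hence $\mathbb E[\tilde\chi_j\otimes\tilde\chi_j]\succeq C_j/2$.

Apply Bernstein to $X_j=\mathbb E[\tilde\chi_j\otimes\tilde\chi_j]-\tilde\chi_j\otimes\tilde\chi_j$. Take $u=6r$, $t=1/4$ and $V=6r(\sum_jC_j+\Pi)$, where $\Pi$ is any rank-one projection. Then $6r\le\|V\|\le12r$ and $\operatorname{tr}V/\|V\|\le dr+1\le2d$. The failure probability is at most $8de^{-1/(400r)}=\nu$. Outside the failure event,

$$\sum_j\chi_j\otimes\chi_j+\lambda(\Lambda+\lambda)^{-1}\succeq\tfrac12\Lambda(\Lambda+\lambda)^{-1}-\tfrac14I+\lambda(\Lambda+\lambda)^{-1}\succeq\tfrac14I.$$

Equivalently, $\Psi\Psi^*+\lambda\succeq(\Lambda+\lambda)/4$.

The function $\bar z=d^{-1}\sum_jz_j$ is an eigenvector of $ZZ^*$. Its eigenvalue and its squared norm both equal $1+v$. For $y=\bar z\otimes h^*$, the ridge identity gives

$$\min_w\big\{\|\Psi w-y\|^2+\lambda\|w\|^2\big\}=\lambda\langle y,(\Psi\Psi^*+\lambda)^{-1}y\rangle\le4\lambda\sum_a\frac{(1+v)\langle h^*,e_a\rangle^2}{(1+v)\sigma_a+\lambda}\le4\lambda.$$

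The minimizing $w$ has norm at most $2$, so it lies in $\mathcal W$. Also $\|y-1\otimes h^*\|^2=v\|h^*\|^2\le v$. Thus

$$J(w)\le8\lambda+2v,$$

and Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 1(b)

Set $\lambda=\sigma_a$, $r=\mathcal N(\lambda)\ge1$ and $u_j=\xi_{ja}/\sqrt d$. Then $\langle h_w,e_a\rangle=\sqrt\lambda\,\langle u,w\rangle$. Let $\Gamma$ be the Gram matrix of the $\chi_j$, and put $U=\sum_ju_j\chi_j$. We show that $u$ is an approximate eigenvector of $\Gamma$ with eigenvalue $r$.

For a unit vector $\zeta$, Cauchy–Schwarz gives

$$\langle\mathbb EU,\zeta\rangle\le\Big(\sum_j\mathbb Eu_j^2\Big)^{1/2}\Big(\sum_j\langle\zeta,C_j\zeta\rangle\Big)^{1/2}\le1.$$

Lemma 2 gives $\sum_j\mathbb E[u_j^2\|\chi_j\|^2]\le3r$. By independence, $\mathbb E\|U\|^2\le1+3r\le4r$.

With $U_{-j}=U-u_j\chi_j$, we have

$$(\Gamma u-ru)_j=(\|\chi_j\|^2-r)u_j+\langle\chi_j,U_{-j}\rangle.$$

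The expected squares of the first terms sum to at most $10r$, by Lemma 2 and $\gamma_a\le1$. For the second terms, $U_{-j}$ is independent of $\chi_j$, so

$$\sum_j\mathbb E\langle\chi_j,U_{-j}\rangle^2=\sum_j\mathbb E\langle U_{-j},C_jU_{-j}\rangle\le2\mathbb E\|U\|^2+2\sum_j\mathbb E[u_j^2\|\chi_j\|^2]\le14r.$$

Therefore $\mathbb E\|\Gamma u-ru\|^2\le48r$. By Markov's inequality, with probability at least $3/4$,

$$\|U\|\le6\sqrt r\quad\text{and}\quad\|\Gamma u-ru\|\le20\sqrt r.$$

On this event, every $w\in\mathcal W$ satisfies

$$r\langle u,w\rangle=\langle U,(\Lambda+\lambda)^{-1/2}\Psi w\rangle-\langle\Gamma u-ru,w\rangle\le\sqrt r\Big(\frac{6\|\Psi w\|}{\sqrt\lambda}+20W\Big).$$

Lemma 1 and $F_{\mathrm m}(w^\circ)\le F_{\mathrm m}(0)$ give $J(w^\circ)\le\kappa\lambda$. Hence $\|\Psi w^\circ\|\le2\sqrt{\kappa\lambda}$, and

$$\langle u,w^\circ\rangle\le\frac{12\sqrt\kappa+20W}{\sqrt r}\le\sqrt{\frac{544(\kappa+W^2)}r}\le\frac12.$$

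It follows that $\|h_{w^\circ}-h^*\|\ge\langle h^*-h_{w^\circ},e_a\rangle\ge\sqrt{\sigma_a}/2$. Strong convexity of $F$ completes the proof. ∎

### B.4 Proof of Proposition 1

Write $f_{i,m}(w)=F_i(h_{z\odot w})$. Extend each local iterate to $\mathbb R^d$ using the server's untouched coordinates. Consider a round starting at $w$, in an epoch starting at $w^{\rm ep}$.

Every local iterate is within $\eta KG\le W$ of $w$, so it lies in $2\mathcal W$. It is also within $\eta KRG$ of $w^{\rm ep}$. By convexity and the Lipschitz bound, each stochastic gradient $g$ of client $i$ satisfies

$$\mathbb E\langle g,w-w^\circ\rangle\ge\mathbb E[f_{i,m}(w^{\rm ep})-f_{i,m}(w^\circ)]-\eta K(R+1)G^2.$$

The masks are independent of $w^{\rm ep}$, and projection is nonexpansive. So the next server model $w^+$ satisfies

$$\mathbb E\|w^+-w^\circ\|^2\le\mathbb E\|w-w^\circ\|^2-2\eta K\,\mathbb E[F_{\mathrm m}(w^{\rm ep})-F_{\mathrm m}(w^\circ)]+5R\eta^2K^2G^2.$$

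Summing over the $RT$ rounds and using convexity gives

$$\mathbb EF_{\mathrm m}(\bar w)-F_{\mathrm m}(w^\circ)\le\frac{W^2}{2\eta KRT}+\frac52\eta KRG^2=\frac{3WG}{\sqrt T}.$$

Finally, strong convexity of the $F_i$ and optimality of $w^\circ$ give, for $w\in\mathcal W$,

$$F_{\mathrm m}(w)-F_{\mathrm m}(w^\circ)\ge\tfrac\mu2\|\Psi(w-w^\circ)\|^2\ge\tfrac\mu2\|h_w-h_{w^\circ}\|^2.\qquad∎$$

## C Proofs for Random and Rolling Masking

### C.1 Proof of Theorem 2 and Corollary 1

We use $\mathcal N(\lambda)=d^{-1}\sum_k\mathrm{df}(\lambda/\omega_k)$, with zero eigenvalues contributing zero. We also use $\mathrm{df}(x\lambda)\ge\mathrm{df}(\lambda)/x$ for $x\ge1$.

**(a)** The map $\omega\mapsto\mathrm{df}(\lambda/\omega)$ is concave and vanishes at zero. The $\omega_k$ lie in $[0,2]$ and have mean $1/s$. Jensen's inequality gives the upper bound, and the chord over $[0,2]$ gives the lower bound.

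For random masks, $\Omega_i$ acts on $\mathbf 1^\perp$ as the scalar $1/s_i-1/d$ in the Bernoulli case, and $(d-s_i)/(s_i(d-1))$ in the uniform case. Both are at least $1/(2s_i)$. Hence $\mathcal N(\lambda)\ge\frac12\mathrm{df}(2s\lambda)\ge\frac14\mathrm{df}(s\lambda)$.

**(b)** Put $R=d/t$ and $p=s/d=q/R$. The matrix $\Omega$ vanishes on the complement of the vectors that are constant on each cell of $t$ consecutive neurons. On those vectors it is circulant, with eigenvalues

$$\omega_0=1,\qquad\omega_k=\frac{\sin^2(\pi pk)}{q^2\sin^2(\pi k/R)}\quad(k\ne0\bmod R).$$

For $|k|\le R/2$, we have $\omega_k\le\min\{1,(2pk)^{-2}\}$. At most $3/p$ indices satisfy $l-1\le p|k|<l$, and each has $\omega_k\le l^{-2}$. Only $l\le q$ occurs. This proves the upper bound.

For $1\le l\le q$, the interval $[(l-\frac34)/p,(l-\frac14)/p]$ lies in $(0,R)$ and has length $1/(2p)\ge1$. It therefore contains at least $1/(4p)$ integers. Each has $\omega_k\ge\frac12(\pi pk)^{-2}\ge(2\pi^2l^2)^{-1}$. The intervals are disjoint, which proves the lower bound.

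**(c)** The spectral condition gives $\mathrm{df}(x)\le Cx^{-1/b}$ for all $x>0$, and the reverse inequality, with another constant, for bounded $x$.

First take equal capacities. The claim for random masks and the upper bound for rolling follow from (a) and (b). For the rolling lower bound, keep the following terms of the sum in (b):

- $l=1$ if $b<2$;
- $l\le\sqrt q$ if $b=2$;
- all $l\le q$ if $b>2$.

In each case $l^2\lambda^*$ is bounded on the retained terms, and they carry a constant fraction of $\sum_{l\le q}l^{-2/b}$. This proves the claim for $\lambda\le\lambda^*$.

For unequal capacities, group the clients by capacity. Let group $g$ have proportion $\pi_g$ and associated quantities $\mathcal N_g$ and $\lambda_g^*$. The map $A\mapsto\operatorname{tr}A(A+\lambda)^{-1}$ is monotone on positive semidefinite matrices. It is also subadditive, because $\operatorname{tr}A(A+A'+\lambda)^{-1}\le\operatorname{tr}A(A+\lambda)^{-1}$. Hence

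$$\max_g\mathcal N_g(\lambda/\pi_g)\le\mathcal N(\lambda)\le\sum_g\mathcal N_g(\lambda/\pi_g).$$

Since $\lambda^*=\sum_g\pi_g\lambda_g^*$, every term $\pi_g\lambda_g^*$ is at most $\lambda^*$, and some term is at least $\lambda^*/k_0$. Both bounds follow. ∎

For Corollary 1, apply Theorem 1(a) with $\lambda=C\lambda^*\ell^b$, noting that $v\le\lambda^*$. Then apply Theorem 1(b) to the largest eigenvalue below $c\lambda^*$, with $c$ small. That eigenvalue has order $\lambda^*$. ∎

### C.2 Proof of Theorem 3

**(a)** Put $A=(s\sqrt\lambda)^{-1}(\Sigma+\lambda)^{-1/2}$ and $\|h\|_A^2=\langle h,Ah\rangle$. We first prove that $\mathbb E\min_wJ(w)\le54\lambda$ provided

$$\mathbb E[\|\varphi\|_A^2\,g^2]\le\tfrac14\mathbb Eg^2\quad\text{for all }g\in\mathcal G. \tag{4}$$

Take $g=\sum_a\langle h^*,e_a\rangle\xi_a/\sqrt{\sigma_a}$. Then $\mathbb E[g\varphi]=h^*$ and $\mathbb Eg^2\le1$. Draw $2d$ independent neurons, set $S_0=0$, and define

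$$S_j'=(1-1/s)S_{j-1},\qquad\alpha_j=g(\varphi_j)-\langle\varphi_j,AS_j'\rangle,\qquad S_j=S_j'+\alpha_j\varphi_j-h^*.$$

Given the past, $\alpha_j\varphi_j-h^*$ has mean $-\Sigma AS_j'$. By (4), its mean squared $A$-norm is at most $\frac12+\frac12\langle S_j',A\Sigma AS_j'\rangle$. Since $s\ge2$,

$$\mathbb E\|S_j\|_A^2\le\mathbb E\|S_{j-1}\|_A^2-\tfrac38\mathbb E\langle S_{j-1},(A/s+A\Sigma A)S_{j-1}\rangle+\tfrac12.$$

Moreover,

$$A/s+A\Sigma A=\frac1{s^2\lambda}\Big[\sqrt\lambda(\Sigma+\lambda)^{-1/2}+\Sigma(\Sigma+\lambda)^{-1}\Big]\succeq\frac I{s^2\lambda}.$$

Summing over $j$ gives $\sum_{j<2d}\mathbb E\|S_j\|^2\le dE_0$, where $E_0=\frac83s^2\lambda$. In particular, some deterministic $k<d$ has $\mathbb E\|S_k\|^2+\mathbb E\|S_{k+d}\|^2\le E_0$.

Use neurons $k+1,\dots,k+d$ as the network, with weights $\alpha_j/\sqrt d$. These neurons have the required joint law. On a cyclic window $\mathcal I$, the error of the sub-model, multiplied by $s$, is

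$$\sum_{j\in\mathcal I}(\alpha_j\varphi_j-h^*)=\sum_{j\in\mathcal I}(S_j-S_{j-1})+\frac1s\sum_{j\in\mathcal I}S_{j-1}.$$

The first sum on the right telescopes to two endpoint terms, plus $S_{k+d}-S_k$ if the window wraps around. Averaged over windows, each endpoint term and the last sum have mean square at most $E_0$. Cauchy–Schwarz over these five terms gives $\mathbb EJ\le5\cdot4E_0/s^2\le54\lambda$. By Lemma 1, $\mathbb E\mathcal E\le27L\lambda$.

It remains to verify (4). Under Assumption 2, it follows from Lemma 2 with $\gamma_a=\sigma_a/(s\sqrt{\lambda(\sigma_a+\lambda)})$.

In the compact case, fix $\epsilon>0$ and put $\lambda=\epsilon/s$. Then

$$\|\varphi\|_A^2=\epsilon^{-1}\langle\varphi,\sqrt\lambda(\Sigma+\lambda)^{-1/2}\varphi\rangle.$$

The contractions $\sqrt\lambda(\Sigma+\lambda)^{-1/2}$ converge strongly to zero on $(\ker\Sigma)^\perp$, which contains the support of $\varphi$. The convergence is uniform on compact sets. So (4) holds for all large $s$, and $\mathbb E\mathcal E\le27L\epsilon/s$.

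**(b)** Put $y_j=\sqrt d\,w_j\varphi_j$, so that $h_w$ is the mean of the $y_j$. For both kinds of random masks, the variance of $h_{z\odot w}$ is at least $(2sd)^{-1}\sum_j\|y_j-h_w\|^2$. Therefore

$$J(w)\ge\|h_w-h^*\|^2+\frac1{2sd}\sum_j\|y_j-h_w\|^2\ge\frac1{2sd}\sum_j\|y_j-h^*\|^2\ge\frac{(1-\vartheta^2)\|h^*\|^2}{2s}.$$

Apply Lemma 1. ∎

## D Proofs of Generalization and Stability

For the squared loss, $F_{\mathrm m}-J$ is constant. Let $\hat J$ be the empirical masked objective. The Hessians of $J$ and $\hat J$ are $2Q$ and $2\hat Q$, where

$$Q=\Psi^*\Psi,\qquad\hat Q=\frac1{Nn}\sum_i\sum_{x\text{ at client }i}D_x\Omega_iD_x,\qquad D_x=\operatorname{diag}(\varphi_j(x))_j.$$

Define $Q_0$ by $w^\top Q_0w=\|h_w\|^2$. Jensen's inequality gives $Q_0\preceq Q$. Put $\Delta=\hat w-w^\circ$.

**Lemma 3.** Let $0<\tau\le1$ and $\tau Nn\ge C\ell^2$. With probability at least $0.96$, we have $\hat Q+\tau\succeq(Q+\tau)/2$ and

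$$\Delta^\top Q\Delta\le C\Big(\frac{\ell J(w^\circ)}{\tau Nn}+\frac{\mathrm{df}(\tau)}{Nn}\Big)+4\tau\|\Delta\|^2.$$

*Proof.* We first fix two properties of the neurons, each holding with probability at least $0.99$.

First, $\sup_{j,x}\varphi_j(x)^2\le B:=C\ell$, with $B\ge1$. This is immediate for spherical features. For Gaussian features, the pointwise variance is at most $\pi/2$. The Borell–TIS inequality [1, Theorem 2.1.1] then gives $\Pr(\sup_x|\varphi(x)|>1+t)\le e^{-t^2/\pi}$, and a union bound applies.

Second, $\operatorname{tr}Q_0(Q_0+\tau)^{-1}\le100\,\mathrm{df}(\tau)$. Indeed, $Q_0$ has the same nonzero spectrum as $d^{-1}\sum_j\varphi_j\otimes\varphi_j$. By concavity, the trace has expectation at most $\mathrm{df}(\tau)$.

Condition on such neurons. Then $\|D_x\Omega_iD_x\|\le2B$ and $\mathbb E\hat Q=Q$. Apply Chernoff to the summands of $(Q+\tau)^{-1/2}(\hat Q+\tau)(Q+\tau)^{-1/2}$. The first claim fails with probability at most $de^{-\tau Nn/(24B)}\le0.01$.

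Put $\zeta=\frac12(\nabla J-\nabla\hat J)(w^\circ)$, a centered average of independent terms. Let $\phi_x=d^{-1/2}(\varphi_j(x))_j$. Half the gradient contributed by one example is $g'+g''$, where

$$g'=\mathbb E_z\big[(h_{z\odot w^\circ}(x)-h^*(x))\,z\odot\phi_x\big],\qquad g''=(h^*(x)-Y)\phi_x.$$

Cauchy–Schwarz gives $\|g'\|^2\le2B\,\mathbb E_z(h_{z\odot w^\circ}(x)-h^*(x))^2$. By Assumption 4, the second moment matrix of $g''$, averaged over clients, is at most $Q_0$. Thus

$$\mathbb E\|\zeta\|^2_{(Q+\tau)^{-1}}\le\frac2{Nn}\Big(\frac{2BJ(w^\circ)}\tau+100\,\mathrm{df}(\tau)\Big).$$

With probability at least $0.99$, the squared norm is at most $100$ times this bound.

The optimality conditions for $\hat w$ and $w^\circ$ give $\Delta^\top\hat Q\Delta\le\langle\zeta,\Delta\rangle$. Together with the first claim, this yields

$$\|\Delta\|_{Q+\tau}^2\le2\|\zeta\|_{(Q+\tau)^{-1}}\|\Delta\|_{Q+\tau}+2\tau\|\Delta\|^2.$$

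By Young's inequality, $\|\Delta\|_{Q+\tau}^2\le4\|\zeta\|^2_{(Q+\tau)^{-1}}+4\tau\|\Delta\|^2$. ∎

### D.1 Proof of Theorem 4

Apply Lemma 3 with $\tau=\varepsilon$. Then $\mathrm{df}(\tau)/(Nn)\le C\varepsilon$ and $\|\Delta\|\le2W$. Taking the constant in the condition on $Nn$ large enough, we obtain

$$\|h_{\hat w}-h_{w^\circ}\|^2\le\Delta^\top Q\Delta\le J(w^\circ)/32+C\varepsilon. \tag{5}$$

Since $\|h_{w^\circ}-h^*\|^2\le J(w^\circ)$, the upper bound follows from (5) and Corollary 1.

For the lower bound, let $Y=h^*(x)+\epsilon$ with independent standard normal noise $\epsilon$. We distinguish two cases, using a large constant $C'$.

*Case $\lambda^*\ge C'\varepsilon$.* Take the target $h^*=\sqrt{\sigma_a}\,e_a$ of Corollary 1, for which $\sigma_a\asymp\lambda^*$. Then $J(w^\circ)\le J(0)=\sigma_a$, so the right side of (5) is at most $\sigma_a/16$. Appendix B.3 gives $\|h_{w^\circ}-h^*\|\ge\sqrt{\sigma_a}/2$. Hence $\|h_{\hat w}-h^*\|^2\ge\sigma_a/16$ with probability at least $0.71$.

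*Case $\lambda^*<C'\varepsilon$.* We use the standard minimax argument [23, Chapter 2]. Put $k=\lceil(Nn)^{1/(b+1)}\rceil$. The Gilbert–Varshamov bound supplies at least $2^{k/8}$ vectors $\beta\in\{0,1\}^k$ at pairwise Hamming distance at least $k/8$. Consider the targets

$$c_0(Nn)^{-1/2}\sum_{a\le k}\beta_ae_a.$$

For small $c_0$ they lie in $\mathcal B$. Their squared distances are at least $c\varepsilon$, and the Kullback–Leibler divergences between their sample laws are at most $c_0^2k/2$. By Fano's inequality, any estimator has squared error at least $c\varepsilon/4$ with probability at least $1/2$ for one of them. ∎

### D.2 Proof of Theorem 5

The hypothesis implies $\lambda\le1$, because $\mathcal N(\lambda)\le1/\lambda$. Let $D_a=\operatorname{diag}(\xi_{ja})_j$. These matrices are independent, and

$$Q=\sum_a\sigma_aD_a\Omega D_a\succeq\lambda\sum_aD_a\Omega^{(a)}D_a.$$

Let $\mathcal A_a$ be the event $\max_j\xi_{ja}^2\le u$. Choose $u=O(\ell)$ large enough that $\mathbb E[\xi_{1a}^2\mathbb 1_{\mathcal A_a}]\ge1/2$. The matrix $D_a\Omega^{(a)}D_a\mathbb 1_{\mathcal A_a}$ has norm at most $u$. By sign symmetry its mean is diagonal, and it is at least $\gamma_aI/2$.

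Apply Chernoff to a finite set of indices with $\sum_a\gamma_a\ge\mathcal N(\lambda)/2$. Except with probability $de^{-\mathcal N(\lambda)/(32u)}\le0.01$, we obtain

$$Q\succeq\frac{\lambda\mathcal N(\lambda)}8I\succeq\lambda I.$$

Now apply Lemma 3 with $\tau=\lambda/8$.

**(a)** We have $\hat Q\succeq(Q-\tau)/2\succeq7\lambda I/16$.

**(b)** Let $\hat J'$ be the objective after the replacement. Part (a) and the two optimality conditions give

$$\tfrac78\lambda\|\hat w'-\hat w\|^2\le\langle\nabla\hat J(\hat w')-\nabla\hat J'(\hat w'),\hat w'-\hat w\rangle\le\frac{2G'}{Nn}\|\hat w'-\hat w\|.$$

**(c)** Since $4\tau\|\Delta\|^2\le\frac12\Delta^\top Q\Delta$, the last term in Lemma 3 can be absorbed. Also $\mathrm{df}(\tau)\le8\,\mathrm{df}(\lambda)$, and Appendix B.2 gives $J(w^\circ)\le8\lambda_++2v$. The claim follows from

$$\|h_{\hat w}-h^*\|^2\le2J(w^\circ)+2\Delta^\top Q\Delta.$$

The failure probabilities sum to less than $0.1$.

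For the converse, $Q\succeq\lambda I$ implies $\operatorname{tr}Q(Q+\lambda)^{-1}\ge d/2$. The operators $Q$ and $\Psi\Psi^*$ have the same nonzero spectrum, so concavity gives

$$\mathbb E\operatorname{tr}Q(Q+\lambda)^{-1}\le\operatorname{tr}\Lambda(\Lambda+\lambda)^{-1}=d\,\mathcal N(\lambda).$$

Markov's inequality completes the proof. ∎
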